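\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\endrem}{\hfill$\square$}
\newcommand{\endpf}{\hfill$\blacksquare$}

\begin{document}

\title{Comparing Centralized and Decentralized Attack Detectors
with One Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of deterministic attacks in interconnected
linear systems driven by independent Gaussian noises, using
chi-squared tests on residuals with nonsingular covariance. In this
setting Anguluri, Katewa, and Pasqualetti gave one sufficient
condition for a centralized detector to perform at least as well as a
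bank of local detectors, and another for the reverse. Their argument
quotes two tail inequalities of Birg\'e. We give a short,
self-contained proof of both conditions, with the same constants. The
proof compares the density of the whitened residual with the density
obtained by multiplying its mean and its covariance by a common
factor. This produces a single identity with a remainder coefficient
in $[0,1]$, and the two conditions come from the two ends of that
interval. We also bound the total degrees of freedom and
non-centrality of the local detectors by their centralized values, and
we exhibit a system in which each condition is met by a suitable
attack.
\end{abstract}

\section{Introduction}
Large infrastructures are assembled from subsystems whose operators
know their own plant well and their neighbors' plants poorly. Such a
system can be monitored by one detector that has the complete model,
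or by local detectors that discard whatever their neighbors can
influence. The first option uses more information, yet it need not
detect more attacks at a given false alarm rate. Anguluri, Katewa, and
Pasqualetti \cite{AKP} quantified this effect. Their main result
\cite[Theorems 4.2 and 4.3]{AKP} says that the centralized detector is
at least as good when its threshold lies far enough below the mean of
its statistic under attack, and that the local detectors are at least
as good when the threshold lies far enough above that mean.

In this work we show that the two halves of this result follow from
one elementary identity between Gaussian densities.

\smallskip\noindent
\textbf{Related work:} The analytic part of the proof in \cite{AKP} is
a pair of tail bounds for the noncentral chi-squared distribution,
quoted from Birg\'e \cite{Birge}. The central case is due to Laurent
and Massart \cite{LM}. The usual derivation computes a moment
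generating function, estimates it separately for positive and negative
arguments, and converts the estimates into tail bounds by a lemma of
Birg\'e and Massart \cite{BM}; see Bechar \cite{Bechar} for a detailed
account. Spokoiny \cite[Lemma B.11]{Spokoiny} gives a brief argument
of this type that treats the two tails symmetrically. Its lower tail
bound has an additional term, and so does not yield
\cite[Theorem 4.2]{AKP}.

Bounding a probability through a ratio of densities is a classical
idea. It underlies the method of Chernoff \cite{Chernoff} and is
developed systematically by Chen \cite{Chen}. Our auxiliary density is
the standard exponential tilt, and we claim neither this device nor
the resulting tail bounds as new. The reason why less information can
help is also known: at fixed level and non-centrality, a chi-squared
test loses power as its degrees of freedom grow \cite{DP},
\cite[Lemma 3.4]{KAP}.

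\smallskip\noindent
\textbf{Main contributions:} First, we prove both comparison theorems
of \cite{AKP} at full strength, starting from the system equations.
The new step is Lemma~\ref{lem:key}. It parametrizes the tilt linearly
in the deviation and keeps the remainder of the logarithm in a form
valid for both signs. As a result, one computation covers both tails,
and nothing has to be optimized or inverted. The same computation
slightly relaxes the first condition (Remark~\ref{rem:ext}). Second,
we replace the Schur complement proof of \cite[Lemma 3.3]{AKP} by a
one-paragraph argument with a stronger conclusion. Third, we verify
analytically that each of the two conditions can occur in one system
at equal false alarm rates. The last two results are not needed for
the first. We do not address the attack design problem of
\cite[Section V]{AKP}.

\smallskip\noindent
\textbf{Paper organization:} Sections~\ref{sec:setup} and
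\ref{sec:det} recall the model and the detectors.
Section~\ref{sec:comp} states the key lemma and the comparison
theorems, Section~\ref{sec:ex} gives the example, and
Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\smallskip\noindent
\textbf{Mathematical notation:} We write $\|\cdot\|$ for the Euclidean
norm, $e_j$ for the $j$-th coordinate vector, and
$\mathcal N(b,\Sigma)$ for the Gaussian law with mean $b$ and
covariance $\Sigma$. The index $i$ ranges over $\{1,\dots,N\}$. The
subscripts $c$ and $d$ stand for centralized and decentralized.

\section{Problem setup}\label{sec:setup}
Following \cite{AKP}, let $N$ subsystems evolve according to
\begin{align*}
x_i(k+1)&=A_{ii}x_i(k)+B_iu_i(k)+B_i^au_i^a(k)+w_i(k),\\
y_i(k)&=C_ix_i(k)+v_i(k).
\end{align*}
Here $u_i$ stacks the states of the other subsystems, so that
$B_iu_i=\sum_{j\ne i}A_{ij}x_j$. The noise vectors
$w_i(k)\sim\mathcal N(0,\Sigma_{w_i})$ and
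$v_i(k)\sim\mathcal N(0,\Sigma_{v_i})$ are mutually independent over
all subsystems and times. The initial states and the attack inputs
$u_i^a$ are deterministic and unknown. Stacking the subsystems gives
\begin{align*}
x(k+1)&=Ax(k)+B^au^a(k)+w(k),\\
y(k)&=Cx(k)+v(k),
\end{align*}
where $A=[A_{ij}]$, and $B^a$ and $C$ are block diagonal.

\section{Detectors and their statistics}\label{sec:det}
This section describes the detectors of \cite{AKP} in whitened
coordinates.

\subsection{Whitened residuals}
Fix a horizon $T\ge1$. Let $Y_i,V_i$ stack $y_i,v_i$ over the times
$1,\dots,T$, and let $U_i,U_i^a,W_i$ stack $u_i,u_i^a,w_i$ over the
times $0,\dots,T-1$. Let $\mathcal O_i$ stack the matrices
$C_iA_{ii}^k$ for $k=1,\dots,T$. For a matrix $G$, let
$\mathcal F_i(G)$ be block lower triangular with $(k,l)$ block
$C_iA_{ii}^{k-l}G$ for $1\le l\le k\le T$. Define
$Y_c,V,U^a,W,\mathcal O_c,\mathcal F_c$ in the same way for the whole
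system. Iterating the dynamics gives
\begin{align*}
Y_i&=\mathcal O_ix_i(0)+\mathcal F_i(B_i)U_i\\
&\quad+\mathcal F_i(B_i^a)U_i^a+\mathcal F_i(I)W_i+V_i,\\
Y_c&=\mathcal O_cx(0)+\mathcal F_c(B^a)U^a+\mathcal F_c(I)W+V.
\end{align*}
Let the rows of $N_i$ and $N_c$ be bases of the left null spaces of
$[\,\mathcal O_i\;\;\mathcal F_i(B_i)\,]$ and $\mathcal O_c$,
respectively. Along every trajectory, the residuals are
\begin{align}
N_iY_i&=N_i\big[\mathcal F_i(B_i^a)U_i^a+\mathcal F_i(I)W_i+V_i\big],
\label{eq:loc}\\
N_cY_c&=N_c\big[\mathcal F_c(B^a)U^a+\mathcal F_c(I)W+V\big].
\label{eq:cen}
\end{align}
For $j\in\{1,\dots,N,c\}$, let $p_j$ be the dimension of $N_jY_j$ and
$\Sigma_j$ its covariance, which does not depend on the attack. The
tests of \cite{AKP} are defined through $\Sigma_j^{-1}$, so we assume
throughout that $p_j\ge1$ and that $\Sigma_j$ is nonsingular. The
latter holds, for instance, when every $\Sigma_{v_i}$ is positive
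definite. Put
\[
Z_j=\Sigma_j^{-1/2}N_jY_j,\quad
\Lambda_j=\|Z_j\|^2,\quad
\lambda_j=\|\mathbb E[Z_j]\|^2 .
\]
Then $\Lambda_j$, $p_j$, and $\lambda_j$ are the test statistic, the
degrees of freedom, and the non-centrality parameter of \cite{AKP}.

\subsection{Threshold tests}
Detector $j$ raises an alarm when $\Lambda_j\ge\tau_j$, where
$\tau_j\ge0$ is a fixed threshold. The decentralized detector raises
an alarm when at least one local detector does. For each detector,
$P^F$ denotes the alarm probability when there is no attack, and $P^D$
the alarm probability under the attack being considered.

\begin{lemma}\textbf{\textit{(Law of the whitened residuals)}}
\label{lem:law}
Each $Z_j$ is Gaussian with identity covariance, and $Z_1,\dots,Z_N$
are independent. In particular,
\begin{equation}\label{eq:prod}
1-P_d^D=\prod_{i=1}^N(1-P_i^D),
\end{equation}
and the same formula holds for the false alarm probabilities.
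\end{lemma}

\smallskip
This is all that the comparison theorems require of the dynamics. It
also gives the following strengthening of \cite[Lemma 3.3]{AKP}, which
bounds each $p_i$ and each $\lambda_i$ individually.

\begin{lemma}\textbf{\textit{(Local and centralized parameters)}}
\label{lem:par}
For every attack, $\sum_ip_i\le p_c$ and
$\sum_i\lambda_i\le\lambda_c$.
\end{lemma}

\section{Comparison of the two detection schemes}\label{sec:comp}
We begin with the estimate behind both theorems. Its parameter
$\kappa$ is signed: positive values describe the upper tail and
negative values the lower tail.

\begin{lemma}\textbf{\textit{(One bound for both tails)}}
\label{lem:key}
Let $Z\sim\mathcal N(b,I_p)$ with $p\ge1$, and set
$\lambda=\|b\|^2$, $\mu=p+\lambda$, and
$\sigma=\sqrt{2(p+2\lambda)}$. For every real $\kappa>-\sigma/2$ there
is a number $\theta$ such that
\begin{gather}
\mu+\sigma\kappa\le\theta\le\mu+\sigma\kappa+\kappa^2,
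\label{eq:interval}\\
\Pr\big[\kappa(\|Z\|^2-\theta)\ge0\big]\le e^{-\kappa^2/2}.
\label{eq:tail}
\end{gather}
\end{lemma}

\smallskip
Let $\mu_c=p_c+\lambda_c$ and $\sigma_c=\sqrt{2(p_c+2\lambda_c)}$.
With $P^D_{\max}=\max_iP_i^D$ and $P^D_{\min}=\min_iP_i^D$, define
\begin{align*}
\kappa_c&=\sqrt{2N\ln\frac{1}{1-P^D_{\max}}},\\
\kappa_d&=\sqrt{2\ln\frac{1}{1-(1-P^D_{\min})^N}}.
\end{align*}
If one of these numbers is infinite, the corresponding condition below
is never satisfied.

\begin{theorem}\textbf{\textit{(Condition favoring the centralized
detector \cite[Theorem 4.2]{AKP})}}\label{thm:c}
For the detectors of Section~\ref{sec:det}, $P_c^D\ge P_d^D$ whenever
\begin{equation}\label{eq:c}
\tau_c\le\mu_c-\sigma_c\kappa_c .
\end{equation}
\end{theorem}

\begin{theorem}\textbf{\textit{(Condition favoring the decentralized
detector \cite[Theorem 4.3]{AKP})}}\label{thm:d}
For the detectors of Section~\ref{sec:det}, $P_d^D\ge P_c^D$ whenever
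\begin{equation}\label{eq:d}
\tau_c\ge\mu_c+\sigma_c\kappa_d+\kappa_d^2 .
\end{equation}
\end{theorem}

\smallskip
Conditions \eqref{eq:c} and \eqref{eq:d} are exactly (18) and (19) of
\cite{AKP}, in the form (20a) and (20b) given there. Their right-hand
sides are the left end of \eqref{eq:interval} at $\kappa=-\kappa_c$
and the right end at $\kappa=\kappa_d$. The statements in \cite{AKP}
also assume $P_c^F=P_d^F$. That assumption makes the comparison fair,
but neither the original proof nor ours uses it.

\begin{remark}\textbf{\textit{(Relation to the usual proof)}}
With $\Lambda=\|Z\|^2$, the usual route to the two tail bounds has the
following steps.
\begin{enumerate}
\item Compute $\psi(s)=\ln\mathbb E[e^{s(\Lambda-\mu)}]$.
\item Show that $\psi(s)\le\sigma^2s^2/(2-4s)$ for $0<s<1/2$.
\item Show that $\psi(s)\le\sigma^2s^2/2$ for $s<0$.
\item For each of the two estimates, apply Markov's inequality, choose
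$s$, and solve for the deviation.
\end{enumerate}
Our density ratio \eqref{eq:ratio} is proportional to $e^{s\|z\|^2}$
with $s=t/(2+2t)$, and it carries the same information as step 1. The
saving is in steps 2--4, which are replaced by substituting the
remainder formula \eqref{eq:log} into that ratio. This also explains
the asymmetry between \eqref{eq:c} and \eqref{eq:d}: the quadratic
term of $\theta$ is nonnegative for either sign of $\kappa$, so it can
be dropped in the lower tail only.\endrem
\end{remark}

\begin{remark}\textbf{\textit{(A weaker sufficient condition)}}
\label{rem:ext}
Formula \eqref{eq:theta} shows that
$\theta\ge\mu+\sigma\kappa+4\lambda\kappa^2/\sigma^2$. Hence, if
$\kappa_c<\sigma_c/2$, the proof of Theorem~\ref{thm:c} goes through
with \eqref{eq:c} replaced by
$\tau_c\le\mu_c-\sigma_c\kappa_c+4\lambda_c\kappa_c^2/\sigma_c^2$.
\endrem
\end{remark}

\section{An analytical example}\label{sec:ex}
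The two conditions are illustrated numerically in \cite{AKP}. Here is
a system for which they can be checked by hand. Take $N=2$, $T=1$, and
subsystems of dimension $1+q$, with
\begin{gather*}
A_{ij}=\frac14\begin{bmatrix}0&0\\0&I_q\end{bmatrix}
\quad\text{for } i,j\in\{1,2\},\\
B_i^a=C_i=I,\qquad \Sigma_{w_i}=\Sigma_{v_i}=\tfrac12I .
\end{gather*}
Split $y_i(1)$ into its first entry $y_i'$ and its remaining entries
$y_i''$. A local detector must discard $y_i''$, whereas the
centralized detector retains $y_1''-y_2''$. Thus $p_i=1$, $p_c=q+2$,
and
\begin{equation}\label{eq:ex}
\Lambda_i=(y_i')^2,\qquad
\Lambda_c=\Lambda_1+\Lambda_2+\tfrac12\|y_1''-y_2''\|^2 .
\end{equation}

\begin{proposition}\textbf{\textit{(Both conditions occur)}}
\label{prop:ex}
Let $0<\alpha<1/2$ and $\varepsilon>0$. In the system above, choose
$\tau_1=\tau_2$ and $\tau_c$ so that $P_c^F=P_d^F=\alpha$. For all
sufficiently large $q$,
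\begin{enumerate}
\item[(a)] some attack satisfies \eqref{eq:c} and
$P_c^D-P_d^D\ge1-\alpha-\varepsilon$;
\item[(b)] some attack satisfies \eqref{eq:d} and
$P_d^D-P_c^D\ge1-\alpha-\varepsilon$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:concl}
For linear Gaussian systems under deterministic attacks, the
comparison theorems of \cite{AKP} follow from the independence of the
local residuals and one identity for a ratio of Gaussian densities.
Both ingredients depend on the noise model. Noise that is correlated
across subsystems, and attacks that react to the measurements, would
require a further argument.

\section*{Appendix}
The first three proofs establish the comparison theorems. The last two
concern the complementary results.

\medskip\noindent\textit{Proof of Lemma~\ref{lem:law}:}

By \eqref{eq:loc} and \eqref{eq:cen}, $Z_j$ is an affine function of
Gaussian noise, and its covariance is
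$\Sigma_j^{-1/2}\Sigma_j\Sigma_j^{-1/2}=I$. By \eqref{eq:loc}, the
only random quantities in $Z_i$ are $(W_i,V_i)$, and these pairs are
independent over $i$. The decentralized detector is silent exactly
when all local detectors are silent, which gives \eqref{eq:prod}.
\endpf

\medskip\noindent\textit{Proof of Lemma~\ref{lem:key}:}

Put $t=2\kappa/\sigma>-1$, so that
\[
\sigma\kappa=(p+2\lambda)t,\qquad \kappa^2=(\lambda+p/2)t^2 .
\]
Let $f$ and $g$ be the densities of $\mathcal N(b,I)$ and
$\mathcal N\big((1+t)b,(1+t)I\big)$. The terms in $b^\tr z$ cancel in
their ratio, leaving
\begin{equation}\label{eq:ratio}
2\ln\frac{g(z)}{f(z)}=\frac{t}{1+t}\|z\|^2-\lambda t-p\ln(1+t).
\end{equation}
For $s$ between $0$ and $t$, the weight $s$ has constant sign, and
$s/(1+s)$ lies between $0$ and $t/(1+t)$. Hence, for some
$\eta\in[0,1]$,
\begin{equation}\label{eq:log}
\ln(1+t)-t+\frac{t^2}{2}=\int_0^t\!\frac{s}{1+s}\,s\,ds
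=\frac{\eta t}{1+t}\cdot\frac{t^2}{2}.
\end{equation}
Substituting \eqref{eq:log} into \eqref{eq:ratio} gives
\begin{equation}\label{eq:identity}
2\ln\frac{g(z)}{f(z)}=\kappa^2+\frac{t}{1+t}\big(\|z\|^2-\theta\big),
\end{equation}
where
\begin{align}
\theta&=p(1+t)+\lambda(1+t)^2+\eta pt^2/2\nonumber\\
&=\mu+\sigma\kappa+(\lambda+\eta p/2)t^2 .\label{eq:theta}
\end{align}
Since $0\le\eta\le1$, this number satisfies \eqref{eq:interval}. Since
$t/(1+t)$ has the sign of $\kappa$, identity \eqref{eq:identity} shows
that $f\le e^{-\kappa^2/2}g$ on the set
$\{z:\kappa(\|z\|^2-\theta)\ge0\}$. Integrating over this set and
using $\int g=1$ gives \eqref{eq:tail}.\endpf

\medskip\noindent
\textit{Proof of Theorems~\ref{thm:c} and \ref{thm:d}:}

Assume \eqref{eq:c}. If $\tau_c=0$, then $P_c^D=1$ and we are done.
Otherwise $\sigma_c\kappa_c<\mu_c\le\sigma_c^2/2$, so
Lemma~\ref{lem:key} applies to $Z_c$ with $\kappa=-\kappa_c$, and
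$\theta\ge\tau_c$. By \eqref{eq:tail} and \eqref{eq:prod},
\begin{align*}
1-P_c^D&\le\Pr[\Lambda_c\le\theta]\le e^{-\kappa_c^2/2}\\
&=(1-P^D_{\max})^N\le1-P_d^D .
\end{align*}
Assume instead \eqref{eq:d}, and take $\kappa=\kappa_d$. Now
$\theta\le\tau_c$, so
\begin{align*}
P_c^D&\le\Pr[\Lambda_c\ge\theta]\le e^{-\kappa_d^2/2}\\
&=1-(1-P^D_{\min})^N\le P_d^D .
\end{align*}
This proves both theorems.\endpf

\medskip\noindent\textit{Proof of Lemma~\ref{lem:par}:}

Stack $Z_1,\dots,Z_N$ into $Z_d$. Each $Y_i$ is a subvector of $Y_c$,
so $Z_d=LY_c$ for a constant matrix $L$. By \eqref{eq:loc}, $L$
annihilates the output of every trajectory without noise or attack,
that is, $L\mathcal O_c=0$. The rows of $L$ are therefore combinations
of the rows of $N_c$, and $Z_d=RZ_c$ for a constant matrix $R$ of size
$(\sum_ip_i)\times p_c$. Both $Z_d$ and $Z_c$ have identity covariance
by Lemma~\ref{lem:law}, so $RR^\tr=I$. Thus $R$ has orthonormal rows,
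which gives $\sum_ip_i\le p_c$ and
$\sum_i\lambda_i=\|R\,\mathbb E[Z_c]\|^2\le\lambda_c$.\endpf

\medskip\noindent\textit{Proof of Proposition~\ref{prop:ex}:}

\textit{(a)} Fix $q\ge1$, and take $u_1^a(0)=ae_2$ and $u_2^a(0)=0$.
The local statistics are unaffected, so $P_d^D=\alpha$, and $\kappa_c$
is finite and independent of $a$. By \eqref{eq:ex},
$\lambda_c=a^2/2$. As $a\to\infty$, we have
$\mu_c-\sigma_c\kappa_c\to\infty$, and $\Lambda_c\to\infty$ for every
value of the noise. Hence \eqref{eq:c} holds for large $a$, and
$P_c^D\to1$.

\textit{(b)} Take $u_1^a(0)=u_2^a(0)=ae_1$, and let $z_\alpha>0$ be
the $(1-\alpha)$-quantile of $\mathcal N(0,1)$. The numbers $P_d^D$
and $\kappa_d$ do not depend on $q$, and they tend to $1$ and $0$ as
$a\to\infty$. Fix $a$ with $P_d^D\ge1-\varepsilon/2$ and
$\kappa_d<z_\alpha$, and let $q\to\infty$. The last term in
\eqref{eq:ex} is a sum of $q$ independent squared standard Gaussians,
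while the law of $\Lambda_1+\Lambda_2$ does not depend on $q$. By the
central limit theorem, $(\Lambda_c-q)/\sqrt{2q}$ converges in law to
$\mathcal N(0,1)$, both with and without the attack. Therefore
$\tau_c=q+(z_\alpha+o(1))\sqrt{2q}$ and $P_c^D\to\alpha$. Since
$\lambda_c=2a^2$, the right-hand side of \eqref{eq:d} equals
$q+\kappa_d\sqrt{2q}+O(1)$, which is smaller than $\tau_c$ for large
$q$.\endpf

\end{document}
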